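\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\Large \bf Event-triggered control with finite memory cannot improve both the bias-free $\ell_2$ gain and the worst-case rate of $h_\infty$ optimal periodic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler at the sensors of a discrete-time linear plant chooses when to send data to a remote controller. Let $\gamma_h$ be the best $\ell_2$ gain when data are sent every $h$ steps. Antunes and Hespanha showed that, if a pair of policies has gain below $\gamma_{h+1}$ and satisfies a uniform regularity assumption, some square-summable disturbance forces an average transmission rate of at least $1/h$. They left open whether regularity is needed. We prove that it is not. Our result covers all deterministic policies that use a clock, a fixed window of measurements and a discrete variable with $N_t$ values at time $t$, for any nondecreasing $N_t$. Under controllability and observability conditions, it applies when the disturbance can act through the control channel, and also to output feedback with noise on every sensor. The disturbance can be arbitrarily small. If a positive bias is allowed in the gain inequality, the rate bound persists when $\liminf N_t/\ln\ln t=0$. For state feedback and gains strictly between $\gamma_h$ and $\gamma_{h+1}$, this condition on the memory is also necessary.
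\end{abstract}

\section{Introduction}

In event-triggered control (ETC), the measurements determine when the network is used~\cite{astrom,tabuada,heemels}. The natural benchmark is periodic control, and one would like to know whether ETC offers a better trade-off between performance and communication. The answer depends on how performance is measured.

For stochastic disturbances and an average quadratic cost, the $h_2$ setting, ETC can outperform periodic control at the same rate; see~\cite{astrom} for first order systems and~\cite{consistent} for linear quadratic control.

In the $h_\infty$ setting, the policies of~\cite{balaghi} and~\cite{mi} guarantee the gain of a periodic design and never transmit more often, but they save nothing for certain disturbances. Antunes and Hespanha~\cite{AH} gave a converse for state feedback. Let $\gamma_h$ be the optimal gain for period $h$, and let $\gamma_h<\gamma<\gamma_{h+1}$. Their theorem provides a square-summable disturbance that either violates the gain $\gamma$ or causes an average rate of at least $1/h$. It concerns policies that discard their past at each transmission and have bounded inter-transmission times. It also needs a regularity property~\cite[Assumption~5]{AH}: whenever a certain nominal disturbance produces an interval longer than $h$, so do its perturbations in a given direction, up to an amplitude independent of state and time. Simple relative thresholds violate this property (Section~\ref{sec:examples}). Whether it can be dispensed with is left open in~\cite[Sec.~V]{AH}, and we know of no later work that settles this.

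In this paper we remove the regularity assumption and show that the limitation is governed by memory. We allow the policies a clock, a fixed window of exact measurements, and a discrete variable with $N_t$ values at time $t$, where $N_t$ is nondecreasing. The policies of~\cite{AH} have constant $N_t$. We also allow more general plants, including output feedback (Assumptions~\ref{as:1} and~\ref{as:2}). If the gain is below $\gamma_{h+1}$ then, however fast $N_t$ grows, an arbitrarily small disturbance eventually keeps the number of transmissions saved over period $h$ below any prescribed diverging function of time. If the gain inequality contains a bias, as is common for nonlinear systems, the rate $1/h$ can still be forced provided that $\liminf N_t/\ln\ln t=0$. For state feedback and $\gamma_h<\gamma<\gamma_{h+1}$, we prove that both statements are sharp.

From~\cite{AH} we take the idea of a disturbance generator that knows the policies, tracks the accumulated payoff, and chooses the sign of a perturbation so as to punish a long silence. We also use the available storage of Willems~\cite{willems} and the distance formula of Arveson and Parrott~\cite{arveson,parrott}, a known tool in multirate $h_\infty$ design~\cite{chenqiu}. Martins~\cite{martins} used arbitrarily small signals against finite-valued feedback in a different problem. The new step is to alternate bursts, which force transmissions, with resets, which leave only the discrete variable to remember the bursts, and to do so at an amplitude that this variable cannot track. The schedulers that prove sharpness store unused performance margin, as dynamic triggering does~\cite{girard}.

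Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} contains the results. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}. The auxiliary lemmas are proved in Section~\ref{sec:proofs}.

\section{Problem formulation}\label{sec:problem}

For $t\in\mathbb N_0:=\mathbb N\cup\{0\}$, the plant is
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{t+1}&=Ax_t+B_2u_t+B_1w_t,\qquad x_0=0,\\
z_t&=C_2x_t+D_{21}u_t,\\
y_{t+1}&=C_1x_{t+1}+D_1w_t,
\end{aligned}
\end{equation}
with state $x_t\in\mathbb R^n$, control $u_t$, performance output $z_t$ and measurement $y_t$. We set $y_t=0$ for $t\le0$. The vector $w_t$ collects the process disturbance at time $t$ and the sensor noise at time $t+1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_2$ norm of a finite or infinite sequence, or for the induced norm. Let $Q=C_2^\top C_2$ and $R=D_{21}^\top D_{21}$.

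\begin{assumption}\label{as:1}
$C_2^\top D_{21}=0$, $R>0$, the pair $(A,B_2)$ is controllable and the pair $(A,C_2)$ is observable.\hfill$\square$
\end{assumption}

\begin{assumption}\label{as:2}
At least one of the following holds.
\begin{itemize}
\item[(a)] $B_1G=B_2$ and $D_1G=0$ for some matrix $G$.
\item[(b)] $D_1$ has full row rank, $B_1D_1^\top=0$, and $(A,B_1)$ is controllable.\hfill$\square$
\end{itemize}
\end{assumption}

In case (a) the disturbance can act through the control channel. Case (b) is the usual output-feedback setting with noise on every sensor. By \emph{state feedback} we mean $C_1=I$ and $D_1=0$. The plant in~\cite{AH} has state feedback and $B_1=I$, so it satisfies (a).

The scheduler sets $\sigma_t=1$ if it transmits at time $t$, and $\sigma_t=0$ otherwise. Let $\bar s(t)$ be the last transmission time not exceeding $t$, or zero if there is none. A packet may carry all measurements so far. A \emph{pair} $\pi$ consists of deterministic policies
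\begin{equation}\label{eq:policies}
\sigma_t=\mu_{\sigma,t}(y_0,\dots,y_t),\quad
u_t=\mu_{u,t}(y_0,\dots,y_{\bar s(t)}).
\end{equation}
No continuity is required. The only restriction concerns memory.

\begin{assumption}[Finite memory]\label{as:3}
There are $M\in\mathbb N$, a nondecreasing sequence $N_t\in\mathbb N$, and maps $\Phi_t$ such that, along every closed-loop trajectory,
\begin{equation}\label{eq:memory}
(\sigma_t,u_t,q_{t+1})=\Phi_t(q_t,y_{t-M+1},\dots,y_t),
\end{equation}
where $q_t\in\{1,\dots,N_t\}$ and $q_0=1$.\hfill$\square$
\end{assumption}

The number of transmissions and the average rate are
\[
S_t=\sum_{\tau=1}^t\sigma_\tau,\qquad
r_\pi(w)=\limsup_{t\to\infty}\frac{S_t}{t}.
\]
The pair has attenuation bound $\gamma\ge0$ with bias $\beta\ge0$ if
\begin{equation}\label{eq:gain}
\|z\|^2\le\gamma^2\|w\|^2+\beta\qquad\text{for all }w\in\ell_2 .
\end{equation}
Its (bias-free) $\ell_2$ gain is the infimum of such $\gamma$ for $\beta=0$.

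\begin{remark}\label{rem:class}
In~\cite[Assumptions~2,~3]{AH}, transmissions are at most $\bar h$ steps apart. The scheduler uses the states since the previous transmission, and the controller uses the last transmitted state and its age. Such a pair satisfies Assumption~\ref{as:3} with $M=\bar h+1$ and $N_t=\bar h$, where $q_t$ is the time since the previous transmission. Assumption~\ref{as:3} also admits observers and dynamic triggering variables stored in finite precision. It does not admit general real-valued recursions.
\end{remark}

\subsection{Periodic control}

The scheduler with period $h\in\mathbb N$ transmits exactly at the multiples of $h$. Let $\gamma_h$ be the infimum of the $\ell_2$ gains of the controllers~\eqref{eq:policies} under this scheduler. For state feedback, Lemma~\ref{lem:cell} below recovers the known fact that every $\gamma>\gamma_h$ is achieved by a controller that uses only the last transmitted state and its age. Hence $\gamma_h$ agrees with the quantity in~\cite{AH}, which can be computed by a Riccati iteration~\cite[Lemma~1]{AH2}.

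\subsection{Problem statement}

Given $h$, a level $\gamma<\gamma_{h+1}$, a bias $\beta$ and a memory size $(N_t)$, we ask whether some pair satisfies~\eqref{eq:gain} and has $r_\pi(w)<1/h$ for every $w\in\ell_2$.

\section{Main result}\label{sec:main}

\begin{theorem}\label{th:1}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $h\in\mathbb N$, and suppose that $\pi$ satisfies~\eqref{eq:gain} with $\gamma<\gamma_{h+1}$.
\begin{itemize}
\item[(i)] Suppose that $\beta=0$. For any positive sequence $(\epsilon_t)$ and any function $\varphi$ with $\varphi(t)\to\infty$, there is $w\in\ell_2$ with $|w_t|\le\epsilon_t$ for all $t$ and
\[
S_t\ge t/h-\varphi(t)\quad\text{for all large }t.
\]
In particular, $\liminf_t S_t/t\ge1/h$ for some $w\in\ell_2$.
\item[(ii)] Let $\beta\ge0$ be arbitrary and suppose that
\begin{equation}\label{eq:loglog}
\liminf_{t\to\infty}\frac{N_t}{\ln\ln t}=0.
\end{equation}
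Then every finite disturbance sequence can be extended to some $w\in\ell_2$ with $r_\pi(w)\ge1/h$.\hfill$\square$
\end{itemize}
\end{theorem}

By Remark~\ref{rem:class}, each part implies~\cite[Theorem~1]{AH} without its Assumption~5 (regularity) and its Assumption~4 ($\gamma_h<\gamma_{h+1}$). Our proof does not use that theorem.

We need some notation. Fix $\bar\gamma\in(\gamma,\gamma_{h+1})$. A \emph{record} of length $t$ is a sequence $\omega=(w_0,\dots,w_{t-1})$. It determines $x$, $y$, $q$, $\sigma$, $u$ and $z$ up to time $t$. We write $\omega v$ for $\omega$ followed by $v$. The \emph{payoff} of $\omega$ is
\[
\eta(\omega)=\sum_{\tau=0}^{t-1}\big(|z_\tau|^2-\bar\gamma^2|w_\tau|^2\big).
\]
Appending zeros does not decrease the payoff, and~\eqref{eq:gain} gives
\begin{equation}\label{eq:eta}
\eta(\omega)\le\beta-(\bar\gamma^2-\gamma^2)\|\omega\|^2 .
\end{equation}
The payoff still available in $L$ steps is
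\[
b_L(\omega)=\sup\{\eta(\omega v)-\eta(\omega): v\text{ has length }L\},
\]
and $b_\infty=\sup_Lb_L$. Thus $0\le b_L(\omega)\le b_\infty(\omega)\le\beta-\eta(\omega)$.

A record of length $t$ is \emph{at rest} if $x_t=0$ and $y_{t-M+1}=\dots=y_t=0$. By~\eqref{eq:sys} and~\eqref{eq:memory}, the response to any continuation of such a record depends on the record only through $t$ and $q_t$. This gives the only consequence of Assumption~\ref{as:3} that we use:
\begin{itemize}
\item[(F)] On the records of length $t$ that are at rest, each of the functions $b_L$ and $b_\infty$ takes at most $N_t$ values.
\end{itemize}

The basic move of the disturbance is a \emph{forcing round}, constructed in Lemma~\ref{lem:round}. It has length $L=kh+m$, where $k$ is arbitrary and $m$ is a fixed multiple of $h$. If $b_L(\omega)\le\theta$ and $\theta>0$, the round causes transmissions in $k$ of its $L/h$ blocks of $h$ steps and ends at rest. Its disturbance $v$ satisfies $\bar\gamma^2\|v\|^2\le\Gamma_k\theta$, where $\Gamma_k$ does not depend on $\omega$ or $\theta$.

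\begin{proof}[Proof of Theorem~\ref{th:1}]
(i) We may assume that $(\epsilon_t)\in\ell_2$. Since $\beta=0$, the empty record has $b_\infty=0$. We show that forcing rounds can preserve this property.

Let $\omega$ have length $t$ and $b_\infty(\omega)=0$. Choose any $k$ and let $L=kh+m$. By (F), there is $\delta>0$ smaller than every positive value of $b_\infty$ on the records at rest of length $t+L$. Decrease $\delta$ so that $\delta\le\bar\gamma^2\epsilon_\tau^2$ for $t\le\tau<t+L$. Lemma~\ref{lem:round} with $\theta=\delta/\Gamma_k$ gives a forcing round $v$ with $\bar\gamma^2\|v\|^2\le\delta$, which therefore respects the bounds $\epsilon_\tau$. For every further continuation $v'$,
\[
\eta(\omega vv')\le\eta(\omega)\le\eta(\omega v)+\delta .
\]
Thus $b_\infty(\omega v)\le\delta$. As $\omega v$ is at rest, $b_\infty(\omega v)=0$.

We can therefore concatenate rounds with arbitrary parameters $k_1,k_2,\dots$. Let round $j$ end at time $t_j$, and choose $k_j$ so large that $\varphi(t)\ge1+(j+1)m/h$ for all $t\ge t_j$. Each round has at most $m/h$ blocks without a transmission. Hence, for $t_j\le t<t_{j+1}$,
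\[
S_t\ge\lfloor t/h\rfloor-(j+1)m/h\ge t/h-\varphi(t).
\]

(ii) We claim that, for every $k\ge2$, every record $\omega$ has a proper extension $\omega'$, of some length $t'$, with
\begin{equation}\label{eq:claim}
\eta(\omega')\ge\eta(\omega)-2^{-k},\qquad
\frac{S_{t'}}{t'}\ge\frac{(k-1)^2}{k(kh+m)} .
\end{equation}
Apply the claim for $k=2,3,\dots$, starting from the given sequence. The payoffs of the resulting records are bounded below, so their norms are bounded by~\eqref{eq:eta}. They define $w\in\ell_2$, and~\eqref{eq:claim} gives $r_\pi(w)\ge1/h$.

To prove the claim, let $L=kh+m$ and $\tau_i=Lk^i$. The interval $[\tau_i,\tau_{i+1})$ consists of $T_i=(k-1)k^i$ rounds of length $L$. Let $D$ and $E$ be the constants of Lemma~\ref{lem:epoch} for this $k$. There are arbitrarily large integers $J$ with
\begin{equation}\label{eq:J}
E^{N_{\tau_{2J}}}\le J^{1/4}.
\end{equation}
Indeed, if $\tau_{2J}\le t<\tau_{2J+2}$, then $N_{\tau_{2J}}\le N_t$ and $\ln\ln t=\ln J+O(1)$, so~\eqref{eq:J} follows from~\eqref{eq:loglog}. Take such a $J$ for which $\tau_J$ exceeds the length of $\omega$ and
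\[
T_J\ge D,\quad J^{-1/4}\le2^{-k},\quad \frac{\sqrt J}{4k}>\beta-\eta(\omega).
\]
Extend $\omega$ by zeros to length $\tau_J$. For $i=J,\dots,2J-1$ in turn, run Algorithm~\ref{alg:1} on $[\tau_i,\tau_{i+1})$, tuned as in Lemma~\ref{lem:epoch} with $\varepsilon=J^{-1/2}$. By that lemma and~\eqref{eq:J}, in each interval either
\begin{itemize}
\item[(A)] the payoff increases by at least $J^{-1/2}/(4k)$, or
\item[(B)] there are at least $(k-1)T_i$ transmissions and the payoff decreases by at most $J^{-1/4}$.
\end{itemize}
If (A) held all $J$ times, the payoff would exceed $\beta$, contradicting~\eqref{eq:eta}. Stop at the end $t'=Lk^{i+1}$ of the first interval in which (B) holds. Then~\eqref{eq:claim} is satisfied.
\end{proof}

\begin{algorithm}[t]
\caption{Disturbance generator for $T$ rounds}\label{alg:1}
\begin{algorithmic}[1]
\State Given a record $\omega$, integers $k$, $T$, $D$ and $\theta>0$, set $L=kh+m$.
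\For{$i=0,\dots,T-1$}
\State Set $b=b_L(\omega)$.
\If{$b>\theta$} (collecting round)
\State Pick $v$ of length $L$ with $\eta(\omega v)\ge\eta(\omega)+b/2$.
\Else{} (forcing round)
\State Take $v$ from Lemma~\ref{lem:round} with parameter $\max\{b,\theta/D\}$.
\EndIf
\State Replace $\omega$ by $\omega v$.
\EndFor
\end{algorithmic}
\end{algorithm}

The next result shows that $\varphi$ cannot be replaced by a constant and that~\eqref{eq:loglog} cannot be weakened.

\begin{theorem}\label{th:2}
Consider state feedback under Assumptions~\ref{as:1} and~\ref{as:2}, and let $\gamma>\gamma_h$.
\begin{itemize}
\item[(i)] Some pair satisfies Assumption~\ref{as:3} with constant $N_t$, satisfies~\eqref{eq:gain} with $\beta=0$, and has $t/h-S_t\to\infty$ for every $w\in\ell_2$.
\item[(ii)] Let $\beta>0$ and let $N_t\in\mathbb N$ be a nondecreasing sequence that violates~\eqref{eq:loglog}. Some pair satisfies Assumption~\ref{as:3} with this sequence and $M=2h$, satisfies~\eqref{eq:gain}, and has $\sup_{w\in\ell_2}r_\pi(w)<1/h$.\hfill$\square$
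\end{itemize}
\end{theorem}

\begin{proof}
Divide time into \emph{cells} $[2hj,2hj+2h)$, $j\in\mathbb N_0$. Both schedulers transmit at the start of every cell. They also transmit at its midpoint $2hj+h$ unless they decide to \emph{skip} it, and at no other time. Lemma~\ref{lem:cell} provides a controller, a matrix $P\ge0$, constants $c_1,c_2>0$, and numbers $a_j\ge0$ computed from $x_{2hj},\dots,x_{2hj+h}$, such that
\begin{equation}\label{eq:Delta}
\begin{aligned}
\Delta_j:={}&\sum_{t=2hj}^{2hj+2h-1}\big(|z_t|^2-\gamma^2|w_t|^2\big)\\
&+x_{2hj+2h}^\top Px_{2hj+2h}-x_{2hj}^\top Px_{2hj}
\end{aligned}
\end{equation}
satisfies
\begin{equation}\label{eq:cell}
\Delta_j\le\begin{cases}c_2a_j&\text{if cell $j$ has a skip},\\-c_1a_j&\text{otherwise.}\end{cases}
\end{equation}
Since $x_0=0$ and $P\ge0$, for every $j'$,
\begin{equation}\label{eq:telescope}
\sum_{t<2hj'}\big(|z_t|^2-\gamma^2|w_t|^2\big)\le\sum_{j<j'}\Delta_j .
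\end{equation}

(i) Let $\nu=\lceil c_2/c_1\rceil$. For $j\ge\nu$ put $\underline a_j=\min\{a_{j-\nu},\dots,a_{j-1}\}$. Skip in cell $j$ if and only if $j\ge\nu$, the previous $\nu$ cells had no skip, and $a_j\le\underline a_j$. This needs a window $M=2h(\nu+1)$ and the time since the last skip, saturated at $M$.

By~\eqref{eq:cell}, the terms $\Delta_j$ of a cell with a skip and of its $\nu$ predecessors have a nonpositive sum. These groups of cells are disjoint, so the right side of~\eqref{eq:telescope} is never positive. This proves~\eqref{eq:gain} with $\beta=0$.

Suppose that $w\in\ell_2$ produces finitely many skips. Then $a_j>\underline a_j\ge0$ for all large $j$. Consequently $\underline a_j$ is eventually positive and nondecreasing, and $\sum_{j<j'}\Delta_j\to-\infty$. But~\eqref{eq:telescope} bounds these sums below by $-\gamma^2\|w\|^2$. Hence there are infinitely many skips, and $t/h-S_t\to\infty$.

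(ii) Choose $\kappa>0$ with $N_t\ge\kappa\ln\ln t$ for large $t$, and set
\[
\begin{gathered}
\Lambda=e^{12/\kappa},\qquad \nu=\lceil c_2\Lambda/c_1\rceil,\\
\theta_i=2^{-i}i^{-2},\qquad \bar\ell_i=\lceil2\ln i/\ln\Lambda\rceil .
\end{gathered}
\]
Group the cells into \emph{frames} of $\nu$ cells, numbered from zero. \emph{Epoch} $i$ consists of the frames $2^i,\dots,2^{i+1}-1$. Fix $i_0\ge1$ so large that $c_2\sum_{i\ge i_0}i^{-2}\le\beta$ and $3(\bar\ell_i+1)\le N_{2^i}$ for all $i\ge i_0$. This is possible because $3(\bar\ell_i+1)\le\frac\kappa2\ln i+6$.

There are no skips before epoch $i_0$. In epoch $i\ge i_0$ the scheduler keeps a level $\ell\in\{0,\dots,\bar\ell_i\}$, initially zero. In each frame it skips in the first cell with $a_j\le\theta_i\Lambda^\ell$, if there is one, and in no other cell. After the frame, the level becomes $\max\{\ell-1,0\}$ if there was a skip, and $\min\{\ell+1,\bar\ell_i\}$ otherwise. The discrete variable holds the level and whether the skip of this frame occurred in the current cell, in an earlier cell, or not yet. It has at most $3(\bar\ell_i+1)$ values, so Assumption~\ref{as:3} holds with $M=2h$.

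Let $V(\ell)=c_2\theta_i\sum_{l=1}^{\ell}\Lambda^l$, and consider a frame that changes the level from $\ell$ to $\ell'$. By~\eqref{eq:cell}, the sum of its terms $\Delta_j$ is at most $c_2\theta_i\Lambda^\ell$ if it has a skip. Otherwise the sum is at most $-c_1\nu\theta_i\Lambda^\ell\le-c_2\theta_i\Lambda^{\ell+1}$. Therefore this sum plus $V(\ell')-V(\ell)$ is at most
\[
\begin{cases}
c_2\theta_i&\text{if there is a skip and }\ell=0,\\
-c_22^{-i}&\text{if there is no skip and }\ell=\bar\ell_i,\\
0&\text{otherwise,}
\end{cases}
\]
where we used $\theta_i\Lambda^{\bar\ell_i}\ge2^{-i}$. Let $n_i$ count the frames of the second kind in epoch $i$. Since $V\ge0$ and $V(0)=0$, the terms $\Delta_j$ of this epoch add up to at most $c_2(i^{-2}-2^{-i}n_i)$. Now~\eqref{eq:telescope} gives, for $w\in\ell_2$,
\[
\|z\|^2+c_2\sum_{i\ge i_0}2^{-i}n_i\le\gamma^2\|w\|^2+\beta .
\]
This proves~\eqref{eq:gain} and shows that $n_i=o(2^i)$.

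In any initial part of epoch $i$, the frames without a skip outnumber those with a skip by at most $\bar\ell_i+n_i$. Summing over epochs, at least $f/2-o(f)$ of the first $f$ frames have a skip. A frame lasts $2h\nu$ steps and has $2\nu$ transmissions if there is no skip. Hence
\begin{equation}\label{eq:saving}
r_\pi(w)\le\frac1h\Big(1-\frac1{4\nu}\Big)
\end{equation}
for every $w\in\ell_2$.
\end{proof}

The periodic pair of Lemma~\ref{lem:cell} has rate $1/h$ and needs only $N_t=1$. Together with the two theorems, this gives the following characterization.

\begin{corollary}\label{cor:1}
Consider state feedback under Assumptions~\ref{as:1} and~\ref{as:2}. Let $\gamma_h<\gamma<\gamma_{h+1}$ and $\beta\ge0$, and let $N_t\in\mathbb N$ be nondecreasing. Among the pairs that satisfy~\eqref{eq:gain} and Assumption~\ref{as:3} with this sequence, period-$h$ control minimizes $\sup_{w\in\ell_2}r_\pi(w)$ if and only if $\beta=0$ or $\liminf_tN_t/\ln\ln t=0$.\hfill$\square$
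\end{corollary}

\section{Numerical examples}\label{sec:examples}

We use the scalar plant of~\cite{AH}, with state feedback and $A=B_1=B_2=Q=R=1$, for which $\gamma_1=\sqrt2$ and $\gamma_2\approx2.02$. Let $h=1$ and $\gamma=2$. The controller applies $u_t=-x_t$ when $\sigma_t=1$ and $u_t=0$ otherwise. Thus $x_{s+1}=w_s$ after a transmission at time $s$.

\subsection{Relative threshold}

Let $\sigma_0=\sigma_1=1$. After a transmission at $s\ge1$, transmit at $s+1$ if $|x_{s+1}|>|x_s|/3$, and otherwise at $s+2$. Over an interval of length one, the sum of $|z_t|^2-4w_t^2$ plus the increase of $3x^2$ equals $-x_s^2-w_s^2$. Over an interval of length two it equals
\[
-x_s^2+9w_s^2-(w_{s+1}-3w_s)^2\le0 .
\]
So~\eqref{eq:gain} holds with $\beta=0$.

From $x_s=0$, the zero disturbance gives an interval of length two, while every $w_s\ne0$ gives length one. Hence~\cite[Assumption~5]{AH} fails at every level in $(\gamma_1,\gamma_2)$. Theorem~\ref{th:1} applies, and indeed $w_t=2^{-t}$ causes a transmission at every step.

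\subsection{Schedulers with memory}

Take $P=2$ in~\eqref{eq:Delta} and $a_j=x_{2j+1}^2=w_{2j}^2$. Then $\Delta_j=-2w_{2j}^2-2w_{2j+1}^2$ without a skip, and $\Delta_j=w_{2j}^2-2(w_{2j+1}-w_{2j})^2$ with a skip. So the present controller satisfies~\eqref{eq:cell} with $c_1=2$ and $c_2=1$.

The scheduler of Theorem~\ref{th:2}(i) skips at an odd time $t\ge3$ if $\sigma_{t-2}=1$ and $|x_t|\le|x_{t-2}|$. Every $w\in\ell_2$ leaves infinitely many skips. However, let $w_{2j+1}=0$, and let $(w_{2j})$ consist of strictly increasing positive runs, where run $i$ has $k_i$ entries, all below $2^{-i}/k_i$. Then $w\in\ell_2$ and there is at most one skip per run. The rate is one if $k_i\to\infty$.

The scheduler of Theorem~\ref{th:2}(ii), with $\Lambda=2$ and $\nu=i_0=1$, satisfies~\eqref{eq:gain} with $\beta=\pi^2/6$. By~\eqref{eq:saving}, its rate is at most $3/4$ for every $w\in\ell_2$. It uses at most eleven levels during the first $2^{33}$ steps. By Theorem~\ref{th:1}(ii), no pair with bounded $N_t$ and $\gamma=2$ guarantees a rate below one, whatever its window and bias.

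\section{Concluding remarks}\label{sec:conclusion}

The limitation found in~\cite{AH} needs no regularity of the scheduler. Under Assumptions~\ref{as:1} and~\ref{as:2}, it holds for every finite-memory pair when there is no bias, and under~\eqref{eq:loglog} when there is one. For state feedback and $\gamma_h<\gamma<\gamma_{h+1}$, condition~\eqref{eq:loglog} is exact. We have not proved sharpness for output feedback, and the saving in~\eqref{eq:saving} is not claimed to be optimal. The lower bounds concern disturbances tailored to the policies, so they do not exclude large savings for other disturbances.

\section{Proofs}\label{sec:proofs}

The first three lemmas serve Theorem~\ref{th:1} and are stated under its standing hypotheses. The fourth serves Theorem~\ref{th:2}. On a finite horizon and from the zero state, we write the stacked open-loop output of~\eqref{eq:sys} as $z=Xw+Yu$.

The first lemma gives a disturbance that is invisible up to some time $s_0$ and cannot be attenuated by a controller that reacts only after time $s_0+h$.

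\begin{lemma}\label{lem:hidden}
There are a multiple $s_0\ge0$ of $h$, a horizon $H>s_0+h$, a number $\hat\gamma>\bar\gamma$, and $d=(d_0,\dots,d_{H-1})$ with $\|d\|=1$, such that
\begin{itemize}
\item[(i)] $w=d$ and $u=0$ give $y_0=\dots=y_{s_0}=0$;
\item[(ii)] $\|Xd+Yu\|\ge\hat\gamma$ whenever $u_0=\dots=u_{s_0+h}=0$.\hfill$\square$
\end{itemize}
\end{lemma}

\begin{proof}
Let $p=h+1$ and consider a horizon $Jp$. Let $y^0_t(w)$ be the measurement when $u=0$. For $0\le j<J$ define the decreasing families of subspaces
\[
\begin{aligned}
\mathcal W_j&=\{w: y^0_t(w)=0\text{ for }t\le jp\},\\
\mathcal U_j&=\{u: u_t=0\text{ for }t<(j+1)p\},
\end{aligned}
\]
and let $\Pi_j$ be the orthogonal projector onto $(Y\mathcal U_j)^\perp$. Note that $\mathcal W_0$ is the whole space and $\Pi_{J-1}=I$.

Suppose that $\|\Pi_jXd\|>\bar\gamma$ for some $J$, some $j$ and some unit vector $d\in\mathcal W_j$. Then (i) and (ii) hold with $s_0=jp$ and $H=Jp$, and prepending zeros to $d$ makes $s_0$ a multiple of $h$. It thus suffices to refute
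\begin{equation}\label{eq:contra}
\|\Pi_jX|_{\mathcal W_j}\|\le\bar\gamma\qquad\text{for all }J\text{ and }j<J .
\end{equation}

Assume~\eqref{eq:contra}. We use Parrott's theorem~\cite{parrott}: for matrices of compatible sizes,
\[
\min_Z\left\|\begin{bmatrix}Z_1&Z_2\\Z&Z_3\end{bmatrix}\right\|
=\max\left\{\big\|\begin{bmatrix}Z_1&Z_2\end{bmatrix}\big\|,\left\|\begin{bmatrix}Z_2\\Z_3\end{bmatrix}\right\|\right\}.
\]
Fix $J$. Call a linear map $\Theta$ admissible if $\Theta\mathcal W_j\subset\mathcal U_j$ for all $j$. For $i<J$ we construct an admissible $\Theta_i$ with $\|\Pi_i(X+Y\Theta_i)\|\le\bar\gamma$, starting with $\Theta_0=0$.

Given $\Theta_i$, consider $\Pi_{i+1}(X+Y\Theta_i)$. Its component in the range of $\Pi_i$ has norm at most $\bar\gamma$. So has its restriction to $\mathcal W_{i+1}$, where it equals $\Pi_{i+1}X$. By Parrott's theorem, its norm can be brought down to at most $\bar\gamma$ by changing only the block from $\mathcal W_{i+1}^\perp$ to $Y\mathcal U_i\cap(Y\mathcal U_{i+1})^\perp$. The change has the form $Y\Theta'$, where $\Theta'$ maps into $\mathcal U_i$ and vanishes on $\mathcal W_{i+1}$. Such a $\Theta'$ is admissible, and we take $\Theta_{i+1}=\Theta_i+\Theta'$.

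The map $\Theta=\Theta_{J-1}$ satisfies $\|X+Y\Theta\|\le\bar\gamma$. Since $|z_t|^2\ge u_t^\top Ru_t$, its norm is bounded independently of $J$. For $jp\le t<(j+1)p$, the map $w\mapsto(\Theta w)_t$ vanishes on $\mathcal W_j$, so it is a linear function of $y^0_0(w),\dots,y^0_{jp}(w)$. These functions form a finite-dimensional space that does not depend on $J$. By a diagonal argument, the maps converge for every $t$ along a subsequence $J\to\infty$.

The limit is a controller for period $p$, because $y^0_t$ is recovered from $y_t$ by subtracting the known effect of past inputs. For $w\in\ell_2$, the bound $\sum_{t<t'}|z_t|^2\le\bar\gamma^2\|w\|^2$ passes to the limit for each $t'$. Hence $\gamma_{h+1}\le\bar\gamma$, a contradiction.
\end{proof}

Fix a multiple $m$ of $h$ with $m\ge H+n+M$.

\begin{lemma}\label{lem:round}
For every $k\in\mathbb N$ there is $\Gamma_k\in\mathbb N$ with the following property. Let $L=kh+m$ and $\theta>0$, and let $\omega$ be a record of length $t$ with $b_L(\omega)\le\theta$. Then there is $v$ of length $L$ such that
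\begin{itemize}
\item[(i)] $\bar\gamma^2\|v\|^2\le\Gamma_k\theta$;
\item[(ii)] at least $k$ of the blocks $\{t+ih+1,\dots,t+ih+h\}$, $0\le i<L/h$, contain a transmission;
\item[(iii)] $\omega v$ is at rest.\hfill$\square$
\end{itemize}
\end{lemma}

\begin{proof}
For every $v$ of length $L$, the hypothesis gives
\begin{equation}\label{eq:local}
\|(z_t,\dots,z_{t+L-1})\|\le\bar\gamma\|v\|+\sqrt\theta .
\end{equation}
Constants implicit in $O(\cdot)$ below may depend on $k$, but not on $\omega$, $t$ or $\theta$.

\emph{Burst.} For $0\le i<k$, let $d^i$ be $d$ delayed by $ih$ steps and padded with zeros to length $L$. Set $v^0=0$ and $v^{i+1}=v^i+\alpha_id^i$, where
\begin{equation}\label{eq:alpha}
|\alpha_i|=\frac{\bar\gamma\|v^i\|+2\sqrt\theta}{\hat\gamma-\bar\gamma}.
\end{equation}
We now choose the sign of $\alpha_i$. Let $s=t+ih+s_0$. By Lemma~\ref{lem:hidden}(i), linearity of the plant and induction on time, the closed-loop signals $y$, $\sigma$ and $u$ up to time $s$ are the same for all continuations $v^i+\alpha d^i$, $\alpha\in\mathbb R$. By~\eqref{eq:policies}, the inputs $\bar u_{s+1},\dots,\bar u_{s+h}$ that the controller would apply without a transmission in $\{s+1,\dots,s+h\}$ do not depend on $\alpha$ either.

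Drive the plant with the disturbance $\omega v^i$ and the following input: the common closed-loop input up to time $s$, then $\bar u_{s+1},\dots,\bar u_{s+h}$, then zero. Let $\zeta$ be its output on $[t+ih,t+ih+H)$. Let $\mathcal U$ be the space of inputs in Lemma~\ref{lem:hidden}(ii) and $\Pi$ the orthogonal projector onto $(Y\mathcal U)^\perp$, so that $\|\Pi Xd\|\ge\hat\gamma$. Choose the sign so that $\alpha_i\langle\Pi\zeta,\Pi Xd\rangle\ge0$.

Suppose that $v^{i+1}$ causes no transmission in $\{s+1,\dots,s+h\}$. By linearity, the closed-loop output on $[t+ih,t+ih+H)$ is then $\zeta+\alpha_iXd+Yu'$ for some $u'\in\mathcal U$. Its norm is at least
\[
\|\Pi\zeta+\alpha_i\Pi Xd\|\ge\hat\gamma|\alpha_i|
\ge\bar\gamma\|v^{i+1}\|+2\sqrt\theta ,
\]
by~\eqref{eq:alpha}. This contradicts~\eqref{eq:local}, so the block contains a transmission. The later terms $\alpha_{i'}d^{i'}$, $i'>i$, do not change $\sigma$ up to time $s+h$. Hence $v^k$ satisfies (ii), and $\|v^k\|=O(\sqrt\theta)$ by~\eqref{eq:alpha}.

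\emph{Reset.} All $k$ blocks end by time $t_1=t+kh+H$. We keep $v^k$ before $t_1$, which preserves (ii), and redefine the remaining $m-H\ge n+M$ entries.

First we bound the signals. With $v=0$, inequality~\eqref{eq:local} bounds $u_\tau$ and $C_2x_\tau$ for $t\le\tau<t+n$, so observability gives $|x_t|=O(\sqrt\theta)$. Next, for $t\le\tau<t+L$, the input $u_\tau$ depends only on disturbances before $\tau$. Apply~\eqref{eq:local} with the other entries set to zero, and then use the state equation. For any continuation, this gives
\[
|u_\tau|+|x_\tau|=O\big(\sqrt\theta+\|(w_t,\dots,w_{\tau-1})\|\big).
\]
By induction, if $w_\tau$ is a fixed linear function of $(x_\tau,u_\tau)$ from $t_1$ on, then $w$, $u$ and $x$ are $O(\sqrt\theta)$ throughout the round, and so is $x_{t+L}$.

Under Assumption~\ref{as:2}(a), choose $K_0$ with $A+B_2K_0$ nilpotent and apply $w_\tau=G(K_0x_\tau-u_\tau)$. Then $x_{\tau+1}=(A+B_2K_0)x_\tau$ and $y_{\tau+1}=C_1x_{\tau+1}$. Both $x$ and $y$ vanish from time $t_1+n$ to time $t+L$, which gives (i) and (iii).

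Under Assumption~\ref{as:2}(b), apply
\[
w_\tau=\xi_\tau-D_1^\top(D_1D_1^\top)^{-1}C_1(Ax_\tau+B_2u_\tau+B_1\xi_\tau),
\]
with $\xi_\tau$ in the range of $B_1^\top$. Then $x_{\tau+1}=Ax_\tau+B_2u_\tau+B_1\xi_\tau$ and $y_{\tau+1}=0$. The measurements, and hence the inputs, do not depend on $\xi$. For $\xi=0$ all signals are $O(\sqrt\theta)$. Since $(A,B_1)$ is controllable, some $\xi$ with $\|\xi\|=O(\sqrt\theta)$ gives $x_{t+L}=0$. It changes $w$ by $O(\sqrt\theta)$, so (i) and (iii) hold again.
\end{proof}

The next lemma chooses the threshold of Algorithm~\ref{alg:1} at a scale that the values in (F) rarely occupy.

\begin{lemma}\label{lem:epoch}
Let $k\ge2$, $L=kh+m$, $D=12k\Gamma_k$ and $E=D^{2D}$. Let $\omega$ be a record of length $t$, let $T\ge D$ be an integer, let $\varepsilon>0$, and put $N=N_{t+TL}$. For a suitable $\theta$, Algorithm~\ref{alg:1} produces a record $\omega'$ of length $t+TL$ such that either
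\begin{itemize}
\item[(A)] $\eta(\omega')\ge\eta(\omega)+\varepsilon/(4k)$, or
\item[(B)] $S_{t+TL}-S_t\ge(k-1)T$ and $\eta(\omega')\ge\eta(\omega)-\varepsilon E^N$.\hfill$\square$
\end{itemize}
\end{lemma}

\begin{proof}
Consider the candidates $\theta_j=\varepsilon D^{2j}/T$, $0\le j<DN$. The intervals $(\theta_j/D,D\theta_j]$ are disjoint. Call round $i\in\{0,\dots,T-1\}$ \emph{critical} for $j$ if some record at rest of length $t+iL$ has $b_L\in(\theta_j/D,D\theta_j]$. By (F), each round is critical for at most $N$ indices. Hence some $j$ has at most $T/D$ critical rounds. Take $\theta=\theta_j$, and note that
\begin{equation}\label{eq:theta}
\varepsilon\le\theta T\le\varepsilon E^N .
\end{equation}

Run the algorithm. A collecting round adds at least $\theta/2$ to the payoff. A forcing round subtracts at most $\Gamma_k\max\{b,\theta/D\}\le\Gamma_k\theta$. Cut the sequence of rounds after each forcing round. Each resulting group consists of $f\ge0$ collecting rounds followed by one forcing round, which may be missing in the last group. Every group therefore adds at least $f\theta/2-\Gamma_k\theta$.

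Call a group \emph{regular} if it starts at rest in a round that is not critical. Every group after the first starts at rest, so at most $T/D+1\le2T/D$ groups are not regular. At the start of a regular group, either $b\le\theta/D$ or $b>D\theta$. In the first case $f=0$ and the group adds at least $-\Gamma_k\theta/D$. In the second case $f\ge1$ and the group adds at least
\[
D\theta/2+(f-1)\theta/2-\Gamma_k\theta\ge f\theta/2,
\]
because $D\ge2\Gamma_k+1$.

Let $F$ be the total number of collecting rounds. There are at most $T$ groups, so
\[
\eta(\omega')-\eta(\omega)\ge\frac{F\theta}2-\frac{3\Gamma_kT\theta}D
=\theta\Big(\frac F2-\frac T{4k}\Big).
\]
If $F>T/k$, this and~\eqref{eq:theta} give (A). Otherwise the forcing rounds produce at least $k(T-F)\ge(k-1)T$ transmissions, and the payoff decreases by at most $\theta T\le\varepsilon E^N$. This is (B).
\end{proof}

The last lemma uses the standard completion of squares~\cite{basar} and the predictor-based controller of~\cite{balaghi,AH}. We give the proof because $B_1$ need not be the identity.

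\begin{lemma}\label{lem:cell}
Consider state feedback under Assumptions~\ref{as:1} and~\ref{as:2}, and let $\gamma>\gamma_h$. There is a controller, depending only on the last transmitted state and its age, that satisfies~\eqref{eq:gain} with $\beta=0$ under period $h$. Moreover, there are $P\ge0$, $c_1,c_2>0$ and a fixed nonnegative function $a_j$ of $(x_{2hj},\dots,x_{2hj+h})$ for which this controller satisfies~\eqref{eq:cell}.\hfill$\square$
\end{lemma}

\begin{proof}
For $P\ge0$ with $W=\gamma^2I-B_1^\top PB_1>0$, define
\[
\begin{gathered}
L_\gamma=W^{-1}B_1^\top P,\qquad \tilde P=P+PB_1L_\gamma,\\
\tilde R=R+B_2^\top\tilde PB_2,\qquad K=-\tilde R^{-1}B_2^\top\tilde PA,\\
\mathcal F(P)=Q+A^\top\tilde PA-K^\top\tilde RK .
\end{gathered}
\]
Put $\tilde w_t=w_t-L_\gamma(Ax_t+B_2u_t)$ and $|\xi|_W^2=\xi^\top W\xi$. Completing squares in $w_t$ and then in $u_t$ gives
\begin{multline}\label{eq:squares}
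|z_t|^2-\gamma^2|w_t|^2+x_{t+1}^\top Px_{t+1}\\
=x_t^\top\mathcal F(P)x_t+|u_t-Kx_t|_{\tilde R}^2-|\tilde w_t|_W^2 .
\end{multline}
Thus $x_t^\top\mathcal F(P)x_t$ is the minimum over $u_t$ of the maximum over $w_t$ of the left side, so $\mathcal F$ is monotone. The iteration $P_0=0$, $P_{i+1}=\mathcal F(P_i)$ is therefore nondecreasing as long as it is defined.

Take a period-$h$ controller with attenuation bound $\gamma_0<\gamma$ and zero bias. Its inputs $u_0,\dots,u_{h-1}$ do not depend on $w$, and they vanish because $w=0$ must give $z=0$. Suppose that $P_i$ is defined. After any record of length $\tau$, apply for $i$ steps the disturbance with $\tilde w=0$ for the matrices $P_{i-1},\dots,P_0$ in turn. By~\eqref{eq:squares}, the sum of $|z_t|^2-\gamma^2|w_t|^2$ over these steps is at least $x_\tau^\top P_ix_\tau$. The bound $\gamma_0$ then gives
\begin{equation}\label{eq:Pi}
\sum_{t<\tau}|z_t|^2+x_\tau^\top P_ix_\tau\le\gamma_0^2\sum_{t<\tau}|w_t|^2 .
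\end{equation}
For $\tau=1$ this says that $B_1^\top P_iB_1\le\gamma_0^2I$, so the iteration continues forever. Since $D_1=0$, Assumption~\ref{as:2}(a) holds, and the disturbance can steer $x_n$ to any point against this controller. So~\eqref{eq:Pi} with $\tau=n$ shows that $(P_i)$ is bounded. Its limit $P$ satisfies $W>0$, $P=\mathcal F(P)$ and~\eqref{eq:Pi}.

With this $P$, use $u_t=K\hat x_t$. Here $\hat x_t=x_t$ at a transmission, and $\hat x_t=(I+B_1L_\gamma)(A+B_2K)\hat x_{t-1}$ otherwise. Note that
\begin{equation}\label{eq:wtilde}
x_{t+1}=(I+B_1L_\gamma)(Ax_t+B_2u_t)+B_1\tilde w_t .
\end{equation}
Consider an inter-transmission interval of length $p$, with time counted from its start. The error $e_t=x_t-\hat x_t$ satisfies $e_0=0$ and $e_{t+1}=(I+B_1L_\gamma)Ae_t+B_1\tilde w_t$ within the interval. By~\eqref{eq:squares}, the sum of $|z_t|^2-\gamma^2|w_t|^2$ over the interval plus the increase of $x^\top Px$ equals
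\[
f_p(\tilde w)=\sum_{t<p}\big(|Ke_t|_{\tilde R}^2-|\tilde w_t|_W^2\big).
\]
This quadratic form does not depend on the initial state. From the zero state, $u=0$ on the interval and $w\mapsto\tilde w$ is a linear bijection. So~\eqref{eq:Pi} with $\tau=h$ gives $f_h(\tilde w)\le-(\gamma^2-\gamma_0^2)\|w\|^2$. Hence $f_h$ is negative definite, and summing over periods proves the first assertion.

Let $\tilde w'$ and $\tilde w''$ be the two halves of $\tilde w$ in cell $j$, and put
\[
a_j=\sum_{t=2hj}^{2hj+h-1}|B_1\tilde w_t|^2 .
\]
By~\eqref{eq:wtilde}, $a_j$ is a fixed function of $x_{2hj},\dots,x_{2hj+h}$. Without a skip, $\Delta_j=f_h(\tilde w')+f_h(\tilde w'')\le-c_1a_j$ for some $c_1>0$. With a skip, $\Delta_j=f_{2h}(\tilde w',\tilde w'')$. Dropping the terms $-|\tilde w_t|_W^2$ of the first half leaves a quadratic form in $(B_1\tilde w',\tilde w'')$. For $B_1\tilde w'=0$ it equals the negative definite form $f_h(\tilde w'')$. Its maximum over $\tilde w''$ is therefore a quadratic form in $B_1\tilde w'$, which is at most $c_2a_j$ for some $c_2>0$.
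\end{proof}

\end{document}
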